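\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float,algorithm,algorithmic}
\usepackage[authoryear]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{Th}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\avg}{avg}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{How many synapses per neuron does a Hebbian/anti-Hebbian network need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Similarity matching explains how local Hebbian and anti-Hebbian rules can extract principal components, but its guarantees assume all-to-all connectivity. Does the computation survive when almost all synapses are missing? We answer this question for linear networks with adaptive self-inhibition, whose target is a principal subspace projection with eigenvalues soft-thresholded at a level $\lambda$. Let each input channel have variance at most one, and let $\sigma_1$ be the top eigenvalue of the input covariance divided by the number of channels. We prove that, at any fixed accuracy, $d$ random feedforward and $d$ random lateral synapses per neuron suffice once $d/\log^4d$ exceeds a constant times $\sigma_1/\lambda^2$, however many inputs and neurons there are. With high probability over the wiring, every stable fixed point then nearly minimizes the cost of the fully connected network. With weak private noise, and lateral plasticity at least as fast as feedforward plasticity, the averaged learning dynamics converges to such a point from almost every initial condition. For these learning rules and uniform random wiring, the bound is optimal in the worst case up to the logarithms: for a flat spectrum with $\sigma_1\ge2\lambda$, a large network with $d\le\sigma_1/(16\lambda^2)$ has, with high probability, no accurate fixed point.
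\end{abstract}

\section{Introduction}

A neuron contacts a vanishing fraction of the other neurons in the brain. Locality therefore restricts learning in two ways. A synapse can use only the activities of the two neurons it joins, and most pairs of neurons are joined by no synapse at all. A theory of self-organization has to explain how a population acts coherently under both restrictions.

The first restriction is well understood for dimensionality reduction. Networks with Hebbian feedforward and anti-Hebbian lateral synapses \citep{foldiak} can be derived from a similarity matching objective \citep{phc}. \citet{psc} explained why: the objective has a min-max form with a separate term for each synapse. They also showed that linearly stable fixed points perform Principal Subspace Projection (PSP). Convergence has since been analyzed for separated time scales \citep{cbr}, and proved from almost every initial condition for equal feedforward and lateral rates \citep{ll}.

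These results assume all-to-all connectivity, and so do not address the second restriction. Because the min-max objective separates over synapses, one can delete any of them and still obtain local rules. \citet{obeid} did this and demonstrated the resulting networks in simulations. However, deleting synapses changes the objective. Unconnected neurons are free to learn the same feature, and the new cost contains the maximum independent set problem as a special case. The lateral weight matrix need not remain positive definite, so even the stability of neural activity is in question. To our knowledge, there is no guarantee on what a sparsely and randomly wired network of this kind learns.

Here, we show that such a network, with linear neurons and adaptive self-inhibition, approximately solves the \emph{fully connected} problem. The number of synapses that a neuron needs is set by the input spectrum and does not grow with the size of the network. For example, to extract $r$ components whose normalized eigenvalues and threshold are of order $1/r$, it suffices to have $O(r\log^4r)$ synapses per neuron at fixed accuracy. With the same rules and a flat spectrum, no lateral wiring succeeds with $r/2$ or fewer. The network may be so sparse that two partners of a typical neuron are never connected to each other.

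The paper is organized as follows. In Section \ref{S2}, we define the network. For arbitrary wiring, we derive a condition that each neuron satisfies at a stable fixed point, and we prove convergence of the averaged dynamics given private noise and sufficiently fast lateral plasticity. In Section \ref{S3}, we prove our main result, that all stable fixed points of a randomly wired network of sufficient degree are nearly optimal. In Section \ref{S4}, we give the lower bounds.

\section{From similarity matching to sparsely wired networks}\label{S2}

\subsection{The target computation}

The input is a nonzero centered random vector $x\in\mathbb R^n$, for example a random column of a data matrix $X$. We choose units so that
\[
\E x_\alpha^2\le1,\qquad \alpha=1,\dots,n.
\]
Each of the $k$ output neurons also has a private noise source $\xi_i$, with $\E\xi\xi^\top=I$ and $\E\xi x^\top=0$. We regard the response $y_i$ of a neuron as a vector in the span $\mathcal H$ of the $x_\alpha$ and $\xi_j$, with inner product $\ip uv=\E uv$. Its variance is $q_i=\ip{y_i}{y_i}$. We write $u\otimes u$ for the operator $v\mapsto\ip uv u$, use the trace inner product for operators, and denote the average over the $k$ neurons by $\avg$.

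The input and output similarities are
\[
K=\frac1n\sum_\alpha x_\alpha\otimes x_\alpha,\qquad S=\frac1k\sum_i y_i\otimes y_i .
\]
For $T$ noiseless samples these are the Gram matrices $X^\top X/(nT)$ and $Y^\top Y/(kT)$. The nonzero eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$ of $K$ are those of $\E xx^\top/n$. Their sum is at most one, and the eigenvectors are the principal components.

The cost of the fully connected network is
\begin{equation}\label{Phi}
\Phi(y)=\|K-S\|_F^2+\kappa\avg q_i^2,\qquad\kappa>0.
\end{equation}
A variance penalty makes similarity matching select its own output dimension by soft-thresholding \citep{pc}. The penalty in Eq.~\eqref{Phi} is a single-neuron version of the squared-output regularizer of \citet{cpc}. The threshold is the unique $\lambda\in(0,\sigma_1)$ with
\begin{equation}\label{lam}
\lambda=\kappa q_*,\qquad q_*:=\sum_j(\sigma_j-\lambda)_+\le1 .
\end{equation}
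Put $S_*=(K-\lambda I)_+$ and $D=(\lambda I-K)_+$. Substituting $K=S_*+\lambda I-D$ into the cross term of Eq.~\eqref{Phi} shows that $\Phi$ equals a constant plus
\begin{equation}\label{Delta}
\Delta(y):=\|S-S_*\|_F^2+2\ip DS+\kappa\avg(q_i-q_*)^2 .
\end{equation}
All three terms are nonnegative. They measure the mismatch with the thresholded similarity, the variance spent on subthreshold components or noise, and the unequal sharing of variance among neurons.

Let $r$ be the number of eigenvalues above $\lambda$, so that $r\lambda\le1$. If $k\ge r$, we attain $\Delta=0$ by rescaling the top $r$ principal components and rotating them in $\mathbb R^k$ so that all variances are equal. Thus $\Delta$ is the excess over the global minimum of $\Phi$. We measure it in units of $\lambda q_*=\kappa q_*^2$, the value of the penalty at the optimum.

\subsection{Deleting synapses from the min-max objective}

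A wiring consists of nonnegative feedforward gains $B\in\mathbb R^{k\times n}$ and nonnegative symmetric lateral gains $A\in\mathbb R^{k\times k}$, with $A_{ii}=\kappa$. A zero gain means that the synapse is absent. Following \citet{obeid}, and adding a noise input of fixed strength $\nu\ge0$, consider
\begin{equation}\label{sparse}
\sum_{i,j}A_{ij}\ip{y_i}{y_j}^2-2\sum_{i,\alpha}B_{i\alpha}\ip{y_i}{x_\alpha}^2-4\nu\sum_i\ip{y_i}{\xi_i}.
\end{equation}
For comparison, $k(\Phi-\|K\|_F^2)$ has this form with lateral gains $1/k+\kappa\delta_{ij}$, feedforward gains $1/n$, and $\nu=0$.

The feedforward weights $W$ and the symmetric lateral weights $M$ vanish at absent synapses. We give them the Euclidean norms
\[
|W|^2=\sum_{B_{i\alpha}>0}W_{i\alpha}^2/B_{i\alpha},\qquad |M|^2=\sum_{A_{ij}>0}M_{ij}^2/A_{ij}.
\]
The substitution of \citet{psc} expresses Eq.~\eqref{sparse} as $\min_W\max_ML$, where
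\begin{equation}\label{L}
L(W,M,y)=2|W|^2-|M|^2+\E\left[2y^\top My-4y^\top(Wx+\nu\xi)\right].
\end{equation}

\subsection{Online and offline algorithms}

Minimizing over activity, and then taking a gradient descent-ascent step in the weights, gives Algorithm \ref{alg}. The symbol $\circ$ denotes the entrywise product.

\begin{algorithm}[H]
\caption{Online similarity matching with sparse wiring}\label{alg}
\begin{algorithmic}[1]
\STATE Initialize $W$ and a positive definite $M$, both zero at absent synapses.
\FOR{each input $x_t$ and noise sample $\xi_t$}
\STATE Neural activity: run $dy/ds=Wx_t+\nu\xi_t-My$ to its equilibrium $y_t$.
\STATE Plasticity:
\[
W\leftarrow W+2\eta\left(B\circ y_tx_t^\top-W\right),\qquad
M\leftarrow M+\frac\eta\tau\left(A\circ y_ty_t^\top-M\right).
\]
\ENDFOR
\end{algorithmic}
\end{algorithm}

All updates are local. The diagonal weight $M_{ii}$ is a self-inhibition, or leak, that tracks the variance of its own neuron. Averaging over inputs in the limit of small $\eta$ gives the offline dynamics
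\begin{equation}\label{ode}
y=M^{-1}(Wx+\nu\xi),\qquad
\dot W=2\left(B\circ\E yx^\top-W\right),\qquad
\tau\dot M=A\circ\E yy^\top-M .
\end{equation}
Its state space consists of the weights with $M\succ0$, for which neural activity is stable. We call a fixed point \emph{stable} if its Jacobian has no eigenvalue with positive real part. This includes marginally stable points.

In the fully connected network, the optimal $M$ is a covariance matrix and hence positive semidefinite. This justifies exchanging $\min_y$ and $\max_M$. A covariance matrix with deleted entries can be indefinite, so we do not use that exchange and instead analyze Eq.~\eqref{ode} directly.

\subsection{Stable fixed points for arbitrary wiring}

Neuron $i$ has access to the input and output similarities only through its own synapses. Define
\[
K_i=\sum_\alpha B_{i\alpha}\,x_\alpha\otimes x_\alpha,\qquad
S_i=\sum_{j\ne i}A_{ij}\,y_j\otimes y_j,\qquad
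R_i=S_i+\kappa q_iI-K_i .
\]

\begin{Th}\label{T1}
For any wiring, any $\nu\ge0$ and any $\tau>0$, the system \eqref{ode} has the following properties.
\begin{enumerate}
\item At a fixed point, $R_iy_i=\nu\xi_i$ for every $i$.
\item At a stable fixed point, $R_i\succeq-2(\kappa\nu^2)^{1/3}I$ for every $i$.
\item If $\nu>0$ and $\tau\le1/2$, every solution exists for all positive times and converges to a fixed point with $M\succ0$.
\item Under the assumptions of item 3, the limit is stable for Lebesgue-almost every initial condition.
\end{enumerate}
\end{Th}
\begin{proof} See Appendix \ref{A}. \end{proof}

For $\nu=0$, items 1 and 2 say that $y_i$ is a top eigenvector of $K_i-S_i$. Each neuron represents the strongest component of its own inputs that its own partners leave unexplained. The role of the noise is to keep $M$ away from singularity, and any positive amount will do.

\section{Stable fixed points of randomly wired networks approximate the PSP}\label{S3}

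\subsection{Main result}

Fix $d\ge3$. Let $P$ be a symmetric positive semidefinite $k\times k$ matrix with entries in $[0,1/d]$ and all row sums equal to one. This forces $k\ge d$. The basic example is \emph{uniform wiring}, $P_{ij}=1/k$. Other examples are modules of at least $d$ neurons, and a sufficiently wide periodized Gaussian distance profile on a torus. We draw all synapses independently:
\begin{itemize}
\item Neurons $i\ne j$ are reciprocally connected with probability $p_{ij}=dP_{ij}$. The indicator of this event is $a_{ij}$, and $A_{ij}=a_{ij}/d$.
\item Each feedforward synapse is present with probability $\beta$, where $\min(1,d/n)\le\beta\le1$. If present, it has gain $1/(\beta n)$.
\end{itemize}
For the smallest $\beta$, a neuron has on average at most $d$ synapses of each kind.

\begin{Th}\label{T2}
There are absolute constants $C,\varepsilon_0>0$ with the following property. Fix an input with $\E x_\alpha^2\le1$ and a value of $\kappa$, and define $\lambda$ and $q_*$ by Eq.~\eqref{lam}. Suppose that $0<\varepsilon\le\varepsilon_0$ and
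\begin{equation}\label{hyp}
\frac d{\log^4d}\ \ge\ \frac{\sigma_1}{\varepsilon^2\lambda^2},\qquad \kappa\nu^2\le(\varepsilon\lambda)^3 .
\end{equation}
Then, with probability at least $1-1/d$ over the random wiring above:
\begin{enumerate}
\item For every $\tau>0$, every stable fixed point of Eq.~\eqref{ode} satisfies
\begin{equation}\label{main}
\Delta(y)\le C\varepsilon\lambda q_*,\qquad \|S-(K-\lambda I)_+\|_{\rm tr}\le C\sqrt{\varepsilon q_*},
\end{equation}
where $\|\cdot\|_{\rm tr}$ is the trace norm.
\item If $\nu>0$ and $\tau\le1/2$, the solution from almost every initial condition converges to a fixed point that satisfies Eq.~\eqref{main}.
\end{enumerate}
\end{Th}
\begin{proof} See Appendix \ref{C}. \end{proof}

Neither $n$ nor $k$ appears in Eqs.~\eqref{hyp} and \eqref{main}, even through a logarithm. No spectral gap or incoherence of the input is assumed. If there is a gap, say $\sigma_{r+1}\le\lambda/2$, then Eq.~\eqref{Delta} shows that only a fraction $O(\varepsilon)$ of the output variance lies outside the principal subspace.

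\subsection{Why do a few random partners suffice?}

The cost \eqref{sparse} is hard to minimize in general. Take a scalar input with $B_{i1}=1$, outputs proportional to it, $\nu=0$ and $\kappa=1/d$. The cost is then the quadratic program of \citet{ms}, whose value gives the size of the largest independent set of the lateral graph. One could try to remove this difficulty by making $A$ positive semidefinite. For a large sparse random graph that requires $\kappa\gtrsim d^{-1/2}$, and hence $d\gtrsim r^2$ when $\kappa$ is of order $1/r$. Theorem \ref{T2} needs only $d$ of order $r\log^4r$.

The proof uses two inequalities. First, averaging item 2 of Theorem \ref{T1} over neurons shows that no strong component is underrepresented. Second, item 1 limits the correlations of each neuron with its partners. To conclude that no component is overrepresented, we must rule out that learning hides redundancy in the unconnected pairs. The responses depend on the wiring, so the bound must hold for all responses at once.

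\begin{prop}\label{P1}
There are absolute constants $C,d_0$ such that, for $d\ge d_0$, the following holds with probability at least $1-1/(2d)$. For all sets $I,J\subseteq\{1,\dots,k\}$ and all vectors $u_i$ of norm at most one in any Euclidean space,
\[
\Big(\sum p_{ij}\ip{u_i}{u_j}^2\Big)^{1/2}\le\Big(\sum a_{ij}\ip{u_i}{u_j}^2\Big)^{1/2}
+C\Big(\big(|I\cup J|+k/d\big)\log^3d\Big)^{1/2}.
\]
Both sums run over unordered pairs of distinct neurons with one member in $I$ and the other in $J$.
\end{prop}
\begin{proof} See Appendix \ref{B}. \end{proof}

This is a localized version of the max-norm bound that \citet{fs} obtained for matrix completion from the work of \citet{sst}. The factor $\log^3d$ already appears there. We give a direct proof because we need the dependence on $|I\cup J|$ to control small groups of highly active neurons.

Item 2 of Theorem \ref{T1} adapts the use of second-order conditions as certificates in low-rank semidefinite optimization \citep{bm,jbas}. A related result is the absence of spurious local minima in matrix completion \citep{glm}. There, the sampled entries come from a fixed incoherent matrix, and the number of samples per row grows with its size. Here, no output covariance is prescribed.

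\subsection{The online algorithm}

\begin{cor}
Assume Eq.~\eqref{hyp}, $\varepsilon\le\varepsilon_0$, $\nu>0$ and $\tau\le1/2$, and fix a wiring for which Theorem \ref{T2} holds. Let $(x_t,\xi_t)$ be independent copies of a bounded $(x,\xi)$. For almost every initial condition there is $T_0$ such that, for each fixed $T\ge T_0$, the following has probability tending to one as $\eta\to0$. Algorithm \ref{alg} keeps $M\succ0$ for $\lfloor T/\eta\rfloor$ steps, and the responses defined by its final weights satisfy $\Delta\le2C\varepsilon\lambda q_*$.
\end{cor}
\begin{proof}
Choose $T_0$ so that the offline solution has $\Delta\le\frac32C\varepsilon\lambda q_*$ from then on. Its path on $[0,T]$ has a compact neighborhood in the state space. There, an online step is $\eta$ times the sum of the Lipschitz vector field \eqref{ode} and a bounded martingale difference. Stop the algorithm when it leaves this neighborhood. By the inequalities of Doob and Gr\"onwall, its maximal deviation from the offline solution is $O(\sqrt\eta)$ in probability. The claim follows from the continuity of $\Delta$.
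\end{proof}

\section{Lower bounds on the number of synapses}\label{S4}

The next result shows that lateral connectivity alone imposes the scaling in Theorem \ref{T2}, even when every neuron receives all inputs.

\begin{Th}\label{T3}
Let $0<2\lambda\le\sigma\le1$ and $r=\lfloor1/\sigma\rfloor$. Suppose that $K$ has $r$ eigenvalues equal to $\sigma$ and no other nonzero eigenvalue. Choose $\kappa$ so that the threshold is $\lambda$, and let $B_{i\alpha}=1/n$ for all $i,\alpha$.
\begin{enumerate}
\item Take uniform random lateral wiring with fixed $d\le\sigma/(16\lambda^2)$, and any $\nu\ge0$. With probability tending to one as $k\to\infty$, every fixed point of Eq.~\eqref{ode}, stable or not, has $\Delta>\lambda q_*/100$.
\item Take any lateral graph of mean degree at most $r/2$, with any positive gains on its edges, and let $\kappa\nu^2\le(\lambda/4)^3$. Every stable fixed point has $\Delta\ge\lambda q_*/8$.
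\end{enumerate}
\end{Th}
\begin{proof} See Appendix \ref{D}. \end{proof}

Such inputs exist: take $r$ uncorrelated sources of variance $r\sigma\le1$, and copy each onto $n/r$ channels. Thus, for uniform wiring and a small fixed accuracy, the worst-case degree needed is $\sigma_1/\lambda^2$ up to logarithmic factors, throughout the range $\sigma_1\ge2\lambda$.

The two items have different causes. In item 1, a few partners can supply enough inhibition only through strong synapses, and these destabilize neural activity. In item 2, a neuron with fewer than $r$ partners always finds a principal direction that none of them represents. Item 2 also shows that, when $\sigma/\lambda$ is bounded, designed wiring can save at most logarithmic factors over random wiring. It leaves room for larger savings when $\sigma\gg\lambda$.

\section{Discussion}

We showed that the separation of the similarity matching objective over synapses has a consequence beyond locality of the learning rules. Almost all of its terms can be deleted at random, and the stable states of the remaining network still nearly optimize the whole objective. This holds with a number of synapses per neuron that stays bounded as the network grows.

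In this regime, the network reduces the dimension of population activity, while the number of neurons may be much larger than that dimension. The model predicts that the number of comparable components a population can learn accurately grows roughly in proportion to the number of synapses per neuron. Adding neurons at fixed degree does not overcome this limit.

Several restrictions remain. Our neurons are linear, lateral weights are symmetric and of either sign, and feedforward synapses sample the inputs uniformly. We give no bound on the learning time, which may depend on the size of the network, and the online statement concerns only the limit of small learning rates. The lower bounds apply to these learning rules, and we do not claim that the powers of $\log d$ and $\varepsilon$ in Eq.~\eqref{hyp} are optimal. Proposition \ref{P1} makes no assumption on how responses are generated, so it also applies to rectifying neurons. An extension to them would need a replacement for item 2 of Theorem \ref{T1}.

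\appendix

\section{Proof of Theorem \ref{T1}}\label{A}

In this appendix, constants $c,C>0$ may depend on the network and on the initial condition. Let
\[
l(W,M)=\min_yL=2|W|^2-|M|^2-2\E y^\top My,\qquad y=M^{-1}(Wx+\nu\xi).
\]
With gradients taken in the weighted norms, Eq.~\eqref{ode} reads
\begin{equation}\label{grad}
\dot W=-\tfrac12\nabla_Wl,\qquad\tau\dot M=\tfrac12\nabla_Ml .
\end{equation}

\subsection{Proof of item 1}

At a fixed point, $W_{i\alpha}=B_{i\alpha}\ip{y_i}{x_\alpha}$ and $M_{ij}=A_{ij}\ip{y_i}{y_j}$. Row $i$ of $My=Wx+\nu\xi$ is then $R_iy_i=\nu\xi_i$. Note also that $q_i=M_{ii}/\kappa>0$.

\subsection{Proof of item 2}

By Eq.~\eqref{L}, the second-order Taylor term of $l$ in the direction $(U,N)$ is
\[
H(U,N)=2|U|^2-|N|^2+\min_{z\in\mathcal H^k}\E\left[2z^\top Mz+4z^\top(Ny-Ux)\right].
\]
By Eq.~\eqref{grad}, a real number $s$ is an eigenvalue of the Jacobian exactly when the quadratic form $H+s|U|^2-s\tau|N|^2$ is degenerate. For $s\ge0$ this form is strictly concave in $N$. Its maximum over $N$ is a quadratic form $G_s(U)$, the Schur complement, which is continuous in $s$ and positive definite for large $s$. If $G_0$ took a negative value, $G_s$ would be degenerate for some $s>0$, giving a positive eigenvalue. Stability therefore implies $G_0\ge0$.

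Fix $z$ and choose $U=B\circ\E zx^\top$. Using this $z$ in place of the minimizer, and then maximizing over $N$, gives
\[
0\le G_0(U)\le2\E z^\top Mz-2\sum_{j,\alpha}B_{j\alpha}\ip{z_j}{x_\alpha}^2
+\sum_{j,m}A_{jm}\big(\ip{z_j}{y_m}+\ip{y_j}{z_m}\big)^2 .
\]
Take $z_i=v$ and all other components zero. Since $M_{ii}=\kappa q_i$, we obtain
\begin{equation}\label{second}
\ip v{R_iv}+2\kappa\ip v{y_i}^2\ge0\qquad\text{for all }v\in\mathcal H .
\end{equation}
In particular, $R_i\succeq-2\kappa q_iI$.

For a second bound, write a unit vector as $v=v_\perp+b\hat y_i$, where $\hat y_i=y_i/\sqrt{q_i}$ and $v_\perp\perp y_i$. Eq.~\eqref{second} gives $\ip{v_\perp}{R_iv_\perp}\ge0$, and item 1 gives $\|R_i\hat y_i\|=\nu/\sqrt{q_i}$. Hence
\[
\ip v{R_iv}\ge b\ip{R_i\hat y_i}{2v_\perp+b\hat y_i}\ge-2\nu/\sqrt{q_i}.
\]
Finally, $\min(\kappa q_i,\nu/\sqrt{q_i})\le(\kappa q_i)^{1/3}(\nu/\sqrt{q_i})^{2/3}=(\kappa\nu^2)^{1/3}$.

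\subsection{Proof of item 3}

Let $\mathcal N$ be the subspace of feedforward weights with $Wx=0$ almost surely. The weighted inner product of $W$ with $B\circ\E yx^\top$ is $\E y^\top Wx$, so $B\circ\E yx^\top\perp\mathcal N$. The component of $W$ in $\mathcal N$ thus decays as $e^{-2t}$ and affects nothing else. We may assume $W\in\mathcal N^\perp$.

\subsubsection*{The weights are bounded}

Put $w=|W|^2$, $u=|M|^2$, $m=\Tr M$, $Q=\sum_iq_i$ and $b=\max_i\sum_\alpha B_{i\alpha}$. Then
\[
\dot w=4\E y^\top Wx-4w,\qquad 2\tau\dot u=4\E y^\top My-4u,\qquad\tau\dot m=\kappa Q-m .
\]
Since $|B\circ\E yx^\top|^2\le bQ$, we have $\dot w\le2bQ-2w$. Since $My-Wx=\nu\xi$, we have
\[
2\tau\dot u-\dot w\le4\nu\sqrt{kQ}-4u+4w .
\]
Set $g=(6b+1)/\kappa$ and $V=(2\tau u-w)+3w-g\tau m$. Then
\[
\dot V\le-4u-2w+gm+4\nu\sqrt{kQ}-Q\le-4u-2w+gm+4\nu^2k .
\]
Because $0<m\le\sqrt{\kappa ku}$, the function $V$ tends to infinity with $u+w$, and $\dot V<0$ outside a bounded set. Hence $W$ and $M$ are bounded on the interval of existence.

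\subsubsection*{A Lyapunov function}

We use the mixed-potential construction of \citet{braytonmoser}, which adds a quadratic form in the velocities to a saddle function:
\[
\Psi=2l+\tau|\dot M|^2-|\dot W|^2 .
\]
Through Eq.~\eqref{ode}, $\Psi$ is an analytic function of $\theta=(W,M)$. Differentiating Eq.~\eqref{ode} gives $M\dot y=\dot Wx-\dot My$ and
\[
\frac d{dt}|\dot W|^2=4\E\dot y^\top\dot Wx-4|\dot W|^2,\qquad
\tau\frac d{dt}|\dot M|^2=4\E\dot y^\top\dot My-2|\dot M|^2 .
\]
Also, $\dot l=-2|\dot W|^2+2\tau|\dot M|^2$. Therefore
\begin{equation}\label{lyap}
\dot\Psi=-4\E\dot y^\top M\dot y-(2-4\tau)|\dot M|^2\le0 .
\end{equation}

Bounded weights give $2l-|\dot W|^2\ge-C(1+Q)$. The diagonal entries of $\dot M$ give $\tau|\dot M|^2\ge cQ^2-C$. As $\Psi$ is nonincreasing, $Q$ is bounded. But $Q\ge\nu^2\Tr M^{-2}$ and $\nu>0$. The solution therefore stays in a compact subset of the state space and exists for all positive times.

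\subsubsection*{Convergence}

Input and noise are uncorrelated, so
\[
\E\|M\dot y\|^2=\E\|(\dot W-\dot MM^{-1}W)x\|^2+\nu^2\|\dot MM^{-1}\|_F^2 .
\]
This is a positive definite form in $(\dot W,\dot M)$ with $\dot W\in\mathcal N^\perp$, uniformly on the compact set. Eq.~\eqref{lyap} yields $\dot\Psi\le-c|\dot\theta|^2$. By Eq.~\eqref{grad} and the definition of $\Psi$, we also have $|\nabla\Psi|\le C|\dot\theta|$.

Suppose the solution is not stationary, and let $\bar\theta$ be an accumulation point. Then $\Psi$ decreases strictly to $\bar\Psi=\Psi(\bar\theta)$. The inequality of \citet{loj} for analytic functions states that $|\Psi-\bar\Psi|^a\le C|\nabla\Psi|$ near $\bar\theta$, for some $a\in(0,1)$. In that neighborhood,
\[
-\frac d{dt}(\Psi-\bar\Psi)^{1-a}\ge c|\dot\theta| .
\]
The length traveled there after a given time is thus at most $C(\Psi-\bar\Psi)^{1-a}$, which tends to zero. The solution is eventually trapped near $\bar\theta$ and converges to it. Its limit is necessarily a fixed point.

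\subsection{Proof of item 4}

We follow the standard argument of \citet{lee}. By item 3, the time-one map is defined on the whole state space, and it is a local diffeomorphism. By the center-stable manifold theorem \citep[Theorem III.7]{shub}, each unstable fixed point has a neighborhood in which the points whose forward orbits never leave it lie on a $C^1$ disc of positive codimension. Countably many of these neighborhoods cover all unstable fixed points. An orbit converging to such a point eventually lies on one of the corresponding discs. Preimages of null sets under local diffeomorphisms are null, so these orbits start in a null set.

\section{Proof of Proposition \ref{P1}}\label{B}

From here on, $C$ denotes an absolute constant whose value may change. We encode vectors by random hyperplanes \citep{gw}, and approximate their inner products at successively finer scales outside a small exceptional set. The latter device is used for restricted isometries by \citet{hr}.

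Given $I,J$, write $m=|I\cup J|$ and $\mu=m+k/d$. The index $e=\{i,j\}$ runs over the pairs in the proposition. Put $\bar s=\lceil\log_2\sqrt d\,\rceil$, so that $d\le4^{\bar s}\le4d$, and put $b_s=\lceil40\cdot4^s\log d\rceil$.

A \emph{code} assigns $b_{\bar s}$ signs to each neuron in $I\cup J$. For $1\le s\le\bar s$, let $\phi_s(e)$ be the fraction of the first $b_s$ positions in which the two members of $e$ disagree. Define
\[
g_s=\cos(\pi\phi_s),\qquad h_0=0,\qquad h_s=\max\left\{h_{s-1},\,(|g_s|-2^{-s})_+^2\right\},\qquad w_s=h_s-h_{s-1}.
\]
Then $h_s$ and $w_s$ lie in $[0,1]$. For given $I,J,s$, there are at most $2^{mb_s}$ possible functions $w_s$.

\subsection{A bound for all codes}

For fixed $w\ge0$ and $t>0$, the inequality $\exp(-v)\le1-v+v^2/2$, valid for $v\ge0$, gives
\[
\E\exp\Big(t\sum_e(p_e-a_e)w(e)\Big)\le\exp\Big(\frac{t^2}2\sum_ep_ew(e)^2\Big).
\]
Hence $\sum(p_e-a_e)w(e)\le(2z\sum p_ew(e)^2)^{1/2}$, except with probability $\exp(-z)$.

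The number of pairs $(I,J)$ with $|I\cup J|=m$ is
\[
3^m\binom km\le(3d)^m(1+1/d)^k\le(3d)^m\exp(k/d).
\]
Take $z=C4^s\mu\log d$ with $C$ large. For given $m$ and $s$, a union bound over $I,J,w_s$ then has failure probability at most $d^{-4^sm}$. The sum over $m,s\ge1$ is at most $1/(4d)$ for large $d$. Outside this event, all $I,J,s$ and all codes satisfy
\begin{equation}\label{codes}
\sum_e(p_e-a_e)w_s(e)\le\Big(C4^s\mu\log d\sum_ep_ew_s(e)^2\Big)^{1/2}.
\end{equation}
By Markov's inequality, the graph has at most $2kd^2$ edges, except with probability $1/(4d)$. Fix a graph with both properties.

\subsection{From codes to vectors}

Adding mutually orthogonal private coordinates makes the $u_i$ unit vectors without changing $f(e)=\ip{u_i}{u_j}$. Draw a code by taking the signs of their inner products with $b_{\bar s}$ independent standard Gaussian vectors. At each position, the members of $e$ disagree with probability $\arccos(f(e))/\pi$. By Hoeffding's inequality,
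\[
\Pr\left(|g_s(e)-f(e)|>2^{-s}\right)\le2\exp(-2b_s4^{-s}/\pi^2)\le2d^{-8}.
\]
Call $e$ bad if this occurs for some $s$. A pair is bad with probability at most $2d^{-7}$, and $\sum_e(p_e+a_e)\le3kd^2$. Some code therefore has
\[
\sum_{e\ \rm bad}(p_e+a_e)\le6kd^{-5}\le\mu/d .
\]
Fix this code. On good pairs, $(|f|-2^{1-s})_+^2\le h_s\le f^2$ for $0\le s\le\bar s$. Consequently, on good pairs,
\begin{equation}\label{good}
0\le f^2-h_s\le4\cdot2^{-s}|f|,\qquad w_s\le f^2-h_{s-1}\le8\cdot2^{-s}|f| .
\end{equation}

Write $F=\sum p_ef(e)^2$ and $\hat F=\sum a_ef(e)^2$. Eq.~\eqref{good} gives $4^s\sum p_ew_s(e)^2\le64F+4\mu$. Summing Eq.~\eqref{codes} over the $\bar s\le C\log d$ scales yields
\[
\sum_e(p_e-a_e)h_{\bar s}(e)\le C\sqrt{\mu(F+\mu)\log^3d}.
\]
We also have $\sum a_eh_{\bar s}(e)\le\hat F+\mu$. Since $\sum p_e\le md$, Eq.~\eqref{good} and the Cauchy--Schwarz inequality give
\[
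F-\sum_ep_eh_{\bar s}(e)\le4d^{-1/2}\sqrt{mdF}+\mu\le4\sqrt{\mu F}+\mu .
\]
Together, these bounds show that $F+\mu\le\hat F+3\mu+C\sqrt{\mu\log^3d}\,\sqrt{F+\mu}$. Solving this quadratic inequality for $\sqrt{F+\mu}$ proves the proposition.

\section{Proof of Theorem \ref{T2}}\label{C}

Item 2 follows from item 1 and Theorem \ref{T1}. We prove item 1.

\subsection{Preliminaries}

Put $\gamma=\varepsilon\lambda$, $\rho=\sigma_1/\lambda$ and $\delta=(\log^3d)/d$. We have $\gamma\le\lambda<\sigma_1\le1$ and $\lambda\le\kappa$. Eq.~\eqref{hyp} implies
\begin{equation}\label{elem}
\delta\sigma_1\log d\le\gamma^2,\qquad\delta\rho\le\gamma,\qquad1/d\le\gamma,\qquad\rho^2\le d,\qquad\nu\le\gamma\sqrt{q_*}.
\end{equation}
It also implies $d/\log^4d\ge\varepsilon_0^{-2}$. By choosing $\varepsilon_0$ small, we may assume that $d$ exceeds any absolute constant.

We use the intrinsic-dimension matrix Bernstein inequality \citep[Theorem 7.3.1]{tropp}. For independent centered symmetric matrices $Z_\alpha$ with $\|Z_\alpha\|\le b$ and $\sum\E Z_\alpha^2\preceq V$, it gives
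\[
\Pr\Big(\Big\|\sum Z_\alpha\Big\|\ge t\Big)\le\frac{8\Tr V}{\|V\|}\exp\Big(-\frac{t^2/2}{\|V\|+bt/3}\Big),\qquad t\ge\|V\|^{1/2}+b/3 .
\]
If $\beta=1$, then $K_i=K$. Otherwise $\beta n\ge d$, and the inequality applies to $K_i-K$ with $b=1/d$ and $V=K/d$. By Eq.~\eqref{elem}, it holds for all $t\ge\gamma$, with prefactor at most $8d$.

Let $d_i=\sum_{j\ne i}a_{ij}$, and define the sampling error of neuron $i$ as
\[
e_i=\max\left\{\|K_i-K\|,\ \sigma_1(d_i/d-1)_+\right\}.
\]
Combining the matrix bound with the scalar Bernstein inequality for $d_i$, we get
\[
\Pr(e_i\ge t)\le9d\exp\Big(-\frac{dt^2}{2\sigma_1+t}\Big),\qquad t\ge\gamma .
\]
For $t=u\gamma$ with $u\ge1$, the right side is at most $9d\exp(-\frac u3\log^4d)\le d^{-10u}$. Integrating gives $\E[e_i^2\mathbf 1_{e_i>\gamma}]\le2\gamma^2d^{-10}$. Thus, except with probability $1/(2d)$,
\begin{equation}\label{typ}
\avg e_i^2\mathbf 1_{e_i>\gamma}\le\gamma^2d^{-8},\qquad\text{and hence}\qquad\avg e_i^2\le2\gamma^2 .
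\end{equation}

Fix a wiring that satisfies Eq.~\eqref{typ} and Proposition \ref{P1}. The rest of the argument is deterministic. Take any stable fixed point, and put
\[
\bar q=\avg q_i=\Tr S,\qquad q_0=\max\left\{q_*,\ (\avg q_i^2)^{1/2}\right\},\qquad\omega=\varepsilon\kappa q_0^2 .
\]
We will bound all errors by multiples of $\omega$. Since $\lambda=\kappa q_*\le\kappa q_0$ and $\lambda\le\kappa$,
\begin{equation}\label{omega}
\gamma q_0,\quad\gamma q_0^{3/2},\quad\gamma q_0^2\ \le\ \omega .
\end{equation}

\subsection{No component is underrepresented}

By item 2 of Theorem \ref{T1} and Eq.~\eqref{hyp}, $\ip{R_i}{S_*}\ge-2\gamma q_*$. Symmetry of the lateral graph gives
\[
\avg\ip{S_i}{S_*}=\avg\frac{d_i}d\ip{y_i}{S_*y_i}\le\ip S{S_*}+\avg e_iq_i .
\]
Also, $\ip{K_i}{S_*}\ge\ip K{S_*}-e_iq_*$. Averaging over neurons and using Eqs.~\eqref{typ} and \eqref{omega}, we obtain
\begin{equation}\label{under}
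\ip K{S_*}\le\ip S{S_*}+\lambda\bar q+C\omega .
\end{equation}

\subsection{No component is overrepresented}

Item 1 of Theorem \ref{T1} gives the balance equation
\begin{equation}\label{bal}
\ip{y_i}{S_iy_i}+\kappa q_i^2=\ip{y_i}{K_iy_i}+\nu\ip{y_i}{\xi_i}.
\end{equation}
Its right side is at most $(\sigma_1+e_i)q_i+\gamma\max(q_i,q_*)$. If $q_i\ge q_*$, this implies
\begin{equation}\label{qmax}
\kappa q_i\le2\sigma_1+e_i .
\end{equation}
If $q_i<q_*$, Eq.~\eqref{qmax} holds because $\kappa q_i<\lambda$. We claim that
\begin{equation}\label{claim}
\frac1k\sum_{i,j}P_{ij}\ip{y_i}{y_j}^2\le\avg\ip{y_i}{S_iy_i}+C\omega .
\end{equation}

The diagonal terms on the left contribute at most $q_0^2/d\le\omega$. Call neuron $i$ atypical if $e_i>\gamma$. For such a neuron, Eq.~\eqref{qmax} gives $q_i\le3\rho q_*e_i/\gamma$. Since $\ip{y_i}{y_j}^2\le q_iq_j$ and $\|P\|=1$, Eq.~\eqref{typ} shows that pairs with an atypical member contribute at most $6\rho d^{-4}q_0^2\le\omega$.

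Typical neurons have $q_i\le3\rho q_0$. Let $\Lambda=\lceil\log_2(3\rho)\rceil$, and divide them into classes
\[
I_0=\{i:q_i\le q_0\},\qquad I_\ell=\{i:2^{\ell-1}q_0<q_i\le2^\ell q_0\},\quad1\le\ell\le\Lambda .
\]
We have $2^\Lambda\le6\rho\le6\sqrt d$. The fractions $\varphi_\ell=|I_\ell|/k$ satisfy $\sum_\ell4^\ell\varphi_\ell\le5$. In particular, for $m\le\ell$,
\[
|I_\ell\cup I_m|+k/d\le C4^{-m}k .
\]

Let $F_{\ell m}$ be the sum of $p_{ij}\ip{y_i}{y_j}^2/(kd)$ over unordered pairs between $I_\ell$ and $I_m$. Define $\hat F_{\ell m}$ in the same way with $a_{ij}$ in place of $p_{ij}$. Apply Proposition \ref{P1} to the responses, each divided by the square root of the upper variance limit of its class. It gives
\[
F_{\ell m}^{1/2}\le\hat F_{\ell m}^{1/2}+Cq_0\sqrt{\delta\,2^{\ell-m}} .
\]
The balance equation bounds the correlations between connected neurons:
\[
\hat F_{\ell m}\le\frac1k\sum_{i\in I_\ell}\ip{y_i}{S_iy_i}\le3\sigma_12^\ell q_0\varphi_\ell .
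\]
Squaring the first inequality and using the second in the cross term, we find
\[
F_{\ell m}-\hat F_{\ell m}\le C\sqrt{\delta\sigma_1}\,q_0^{3/2}\,2^{-m/2}\sqrt{4^\ell\varphi_\ell}+C\delta\,2^{\ell-m}q_0^2 .
\]
Sum over $0\le m\le\ell\le\Lambda$. By the Cauchy--Schwarz inequality and Eqs.~\eqref{elem} and \eqref{omega}, the total is at most
\[
C\sqrt{\delta\sigma_1(\Lambda+1)}\,q_0^{3/2}+C\delta\rho q_0^2\le C\omega .
\]
Pairs of distinct typical neurons contribute $2\sum F_{\ell m}$ to the left side of Eq.~\eqref{claim}, and $2\sum\hat F_{\ell m}\le\avg\ip{y_i}{S_iy_i}$. This proves the claim.

Since $P\succeq0$ and $P\mathbf 1=\mathbf 1$, we have $P\succeq\mathbf 1\mathbf 1^\top/k$. The numbers $\ip{y_i}{y_j}^2$ form the Gram matrix of the operators $y_i\otimes y_i$. Hence the left side of Eq.~\eqref{claim} is at least $\|S\|_F^2$. Now average Eq.~\eqref{bal}. Replacing $K_i$ by $K$ costs at most $\avg e_iq_i\le2\omega$, and the noise term is at most $\nu\sqrt{\bar q}\le\omega$. Therefore
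\begin{equation}\label{over}
\|S\|_F^2+\kappa\avg q_i^2\le\ip KS+C\omega .
\end{equation}

\subsection{Conclusion}

From $K=S_*+\lambda I-D$ and $\ip D{S_*}=0$, we get
\[
\ip K{S_*}=\|S_*\|_F^2+\kappa q_*^2,\qquad\ip KS=\ip S{S_*}+\lambda\bar q-\ip DS .
\]
Adding Eqs.~\eqref{under} and \eqref{over}, with $\lambda=\kappa q_*$, gives
\[
\|S-S_*\|_F^2+\ip DS+\kappa\avg(q_i-q_*)^2\le C\omega .
\]
Thus $\Delta\le C\omega$. Moreover, $q_0^2\le2q_*^2+2\avg(q_i-q_*)^2$, so that $\omega\le2\varepsilon(\lambda q_*+\Delta)$. For small $\varepsilon_0$ we absorb the last term and obtain $\Delta\le C\varepsilon\lambda q_*$.

Finally, $S-S_*$ has at most $r$ negative eigenvalues, because $S\succeq0$ and $S_*$ has rank $r$. Using $r\lambda\le1$ and $q_*\le1$,
\[
\|S-S_*\|_{\rm tr}\le|\bar q-q_*|+2\sqrt r\,\|S-S_*\|_F\le\sqrt{\Delta/\kappa}+2\sqrt{r\Delta}\le C\sqrt{\varepsilon q_*}.
\]

\section{Proof of Theorem \ref{T3}}\label{D}

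Here $K_i=K=\sigma\Pi$ for a projector $\Pi$ of rank $r$. Also, $D=\lambda(I-\Pi)$ and $q_*=r(\sigma-\lambda)\ge r\sigma/2\ge1/4$.

\subsection{Proof of item 1}

At a fixed point, put $\hat y_i=y_i/\sqrt{q_i}$ and $c_{ij}=\ip{\hat y_i}{\hat y_j}$. Suppose that neuron $j$ lies in no triangle of the lateral graph. The submatrix of $M$ on its partners is then diagonal. Since $M\succ0$, taking a Schur complement gives $\sum_{i\ne j}M_{ij}^2/M_{ii}<M_{jj}$, that is,
\[
\sum_{i\ne j}a_{ij}c_{ij}^2<\kappa^2d^2 .
\]
For the other neurons, we bound this sum by the degree $d_j$.

The noise term in Eq.~\eqref{bal} equals $\nu^2(M^{-1})_{ii}\ge0$. Dividing that equation by $q_i$ gives
\[
\ip{\hat y_i}{K\hat y_i}\le\kappa q_i+\frac1d\sum_{j\ne i}a_{ij}q_jc_{ij}^2 .
\]
Average over $i$ and exchange the order of summation. With $\bar q=\avg q_i$, we obtain
\begin{equation}\label{low}
\sigma\avg\|\Pi\hat y_i\|^2\le\kappa\bar q(1+\kappa d)+\zeta\,(\avg q_i^2)^{1/2},
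\end{equation}
where $\zeta^2=\avg(d_j/d)^2\,\mathbf 1_{j\text{ lies in a triangle}}$. A given neuron lies in a triangle with probability at most $d^3/k$, and $\E d_j^4$ is bounded as $k\to\infty$. By the Cauchy--Schwarz inequality, $\E\zeta^2\to0$. So $\zeta<0.06\sigma$ with probability tending to one.

On this event, suppose that $\Delta\le\lambda q_*/100$. Put $b_i=1-\|\Pi\hat y_i\|^2\in[0,1]$. Eq.~\eqref{Delta} gives
\[
\avg(q_i-q_*)^2\le q_*^2/100,\qquad\avg q_ib_i\le q_*/200 .
\]
Since $q_*b_i\le q_ib_i+|q_i-q_*|$, we have $\avg b_i\le0.105$. We also have $\bar q\le(\avg q_i^2)^{1/2}\le1.1q_*$ and $\lambda\kappa d=\lambda^2d/q_*\le\sigma/4$. Eq.~\eqref{low} now implies
\[
0.895\,\sigma\le1.1\left(\sigma/2+\sigma/4+\zeta\right)<0.891\,\sigma,
\]
a contradiction.

\subsection{Proof of item 2}

At least half of the neurons have fewer than $r$ lateral partners. For each such neuron, the range of $\Pi$ contains a unit vector $v$ orthogonal to the responses of all its partners. Item 2 of Theorem \ref{T1} gives
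\[
\kappa q_i-\sigma=\ip v{R_iv}\ge-\lambda/2 .
\]
Hence $q_i\ge3q_*/2$. The last term of Eq.~\eqref{Delta} is therefore at least $\frac12\kappa(q_*/2)^2=\lambda q_*/8$.

\end{document}
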